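# Delayed rejection beyond the second stage: logarithmic sensitivity to the proposal covariance for log-concave targets

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how far delayed rejection can protect a Metropolis sampler against a badly chosen proposal covariance. We first show that the multi-stage scheme of DRAM is severely limited: in equilibrium, whatever the target, $m$ stages can use only $O(\log m)$ well separated scales. We then study schemes from Neal's crumb framework. For every target, a derivative-free scheme has asymptotic variance no larger than random walk Metropolis run at any of its scales. Our main result concerns a reversible scheme that adapts its covariance to the gradient, or separating hyperplane, at each rejected point. For every log-concave target in dimension $d$ it mixes from a warm start in $O(d^2)$ iterations of $O(d)$ expected stages, up to logarithmic factors. Errors in the size and shape of the proposal covariance, in either direction, enter only through these logarithms. For Lipschitz log-densities a bound of the same order holds for the inverse spectral gap.

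**Keywords** Adaptive Markov chain Monte Carlo · Delayed rejection · Efficiency ordering · Log-concave sampling · Slice sampling

## 1 Introduction and motivation

The efficiency of a random walk Metropolis (RWM) sampler for a density $\pi$ on $\mathbb R^d$ depends on its proposal covariance $C$. A good choice resembles the covariance $S_\pi$ of the target, which is unknown. We measure the error by a number $\kappa\ge1$ such that

$$\kappa^{-1}S_\pi\preceq C\preceq\kappa S_\pi. \tag{1}$$

The price of such an error is high. Livingstone and Zanella (2022) show that the spectral gap decays polynomially in a scale mismatch for RWM and for their robust Barker proposal, and exponentially for the Langevin and Hamiltonian algorithms.

Delayed rejection (DR) answers a rejection with a new candidate (Tierney and Mira, 1999; Green and Mira, 2001; Mira, 2001). Haario et al. (2006) combined it with the adaptive Metropolis (AM) algorithm of Haario et al. (2001), in order to guard against proposals that are too wide or too narrow. In their algorithm, DRAM, stage $i$ uses the covariance $\gamma_iC$. They note that rejected candidates could also be used to recenter and rescale the later stages, but leave this aside. The known ordering theorem for DR compares it with its first stage, which is the very stage one does not trust.

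In this paper we quantify what can be learned from rejections, within one iteration and without giving up reversibility.

First, the higher stages of DRAM are mostly inactive (Theorem 1 and Corollary 2). If $\gamma_i=0.01^{\,i-1}$, then for every target the equilibrium probability of moving at any stage beyond the second is at most $\frac{10}{9}5^{-d}$. No choice of $m$ scale factors makes more than $O(\log m)$ well separated scales usable. Trias et al. (2009) observed that the ratio of proposal densities can ruin long DR chains, and Bédard et al. (2014) studied two stages in high dimension. Our bounds are nonasymptotic and do not depend on the target.

Second, the defect disappears if the later candidates are suitably recentered. For every target, the resulting derivative-free sampler dominates, in asymptotic variance, RWM at each of its scales and a class of position-dependent mixtures of these (Theorem 4).

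Third, and this is the main result, rejections can repair the *shape* of $C$ as well. After each rejection we halve the proposal variance of one linear function, given by the gradient at the rejected point, or by a separating hyperplane outside the support. For every log-concave target and a warm start, the chain mixes in

$$d^2\cdot\mathrm{polylog}(d\kappa)\ \text{ iterations, with }\ O(d\log(2d\kappa))\ \text{ expected stages each}$$

(Theorem 9). No smoothness or strong convexity is assumed. On a cube, RWM needs order $d^2$ iterations even with the exact covariance. If $\log\pi$ is also Lipschitz, the spectral gap decays no faster than $1/\log^3\kappa$.

The samplers belong to the crumb framework of Neal (2003, Section 5.2). The derivative-free one is his Gaussian scheme. The idea of shaping crumbs by gradients at rejected points is due to Thompson and Neal (2010), whose evidence is numerical. Our update is a variant of theirs, chosen so that it can be analyzed. To our knowledge no bound of the above kind was known for a DR or crumb sampler.

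Walks that are insensitive to conditioning are known for explicitly described polytopes (Gatmiry et al., 2024; Chen and Kook, 2026; Gu et al., 2026). For a general log-concave target one can instead round the target in a separate phase (see Liu et al., 2026). We do not claim to improve the total oracle complexity of rounding methods. Our results concern a single Markov kernel, which has no preliminary phase and leaves $\pi$ invariant whether or not $\pi$ is log-concave.

Section 2 treats the stages of DRAM. Sections 3 and 4 define the alternative schemes and prove the ordering theorem. The main theorem is proved in Section 5, and Section 6 contains examples.

## 2 Delayed rejection in DRAM

Let $q_i(x,\cdot)$ be the density of $N(x,\gamma_iC)$, for $i\le m\le\infty$. The candidate $y_i$ of stage $i$ is accepted with probability $\alpha_i=1\wedge N_i/D_i$, where

$$D_i(x,y_1,\dots,y_i)=\pi(x)\prod_{j\le i}q_j(x,y_j)\prod_{j<i}\big[1-\alpha_j(x,y_1,\dots,y_j)\big]$$

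and $N_i=D_i(y_i,y_{i-1},\dots,y_1,x)$. This is formula (3) of Haario et al. (2006). The reverse path meets the rejected points in the opposite order. The point $y_j$, generated with scale $\gamma_j$, must therefore also be plausible under the scale $\gamma_{i-j}$.

Let $p_i$ be the probability that the chain, in equilibrium, moves at stage $i$.

**Theorem 1.** *For every target density and every $C$,*

$$p_i\le B_i\Big(1+\frac{\gamma_i}{2}\sum_{j<i}\frac1{\gamma_j+\gamma_{i-j}}\Big)^{-d/2},\qquad B_i=\prod_{j<i}\Big(\frac{2\sqrt{\gamma_j\gamma_{i-j}}}{\gamma_j+\gamma_{i-j}}\Big)^{d/2}. \tag{2}$$

**Proof:** We may assume $C=I$. We have $p_i=\int D_i\wedge N_i\le\int\sqrt{D_iN_i}$. Bound the factors $1-\alpha_j$ by one and put $u=y_i-x$. For $j<i$,

$$\int\sqrt{q_j(x,y_j)\,q_{i-j}(y_i,y_j)}\,dy_j=\Big(\frac{2\sqrt{\gamma_j\gamma_{i-j}}}{\gamma_j+\gamma_{i-j}}\Big)^{d/2}e^{-|u|^2/(4(\gamma_j+\gamma_{i-j}))}.$$

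Hence

$$p_i\le B_i\int q_i(0,u)\,e^{-\frac{|u|^2}4\sum_{j<i}(\gamma_j+\gamma_{i-j})^{-1}}\int\sqrt{\pi(x)\pi(x+u)}\,dx\,du. \tag{3}$$

The inner integral is at most one, and the remaining Gaussian integral gives (2). □

For $\gamma_i=\gamma^{i-1}$ with $\gamma<1$, the factors $j=1$ and $j=i-1$ alone give

$$\sum_{i\ge3}p_i\le\frac{(2\sqrt\gamma)^d}{1-\gamma^{d/2}}.$$

In general, (2) requires $\gamma_1,\dots,\gamma_{i-1}$ to be nearly a palindrome. Fix $\eta\in(0,1)$, put $b=\eta^{-2/d}$, and call stage $i$ *usable* if $p_i\ge\eta$ for at least one target.

**Corollary 2.** (i) *If the $\gamma_i$ are nonincreasing, at most one usable stage has $\gamma_i<\gamma_1/(4b)$.*

(ii) *For arbitrary $\gamma_1,\dots,\gamma_m$, a family of usable stages whose scales differ pairwise by factors larger than $40b^3$ has at most $1+\log m/\log\frac{1+\sqrt5}2$ members.*

**Proof:** Let $i$ be usable and $j<i$. Then

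$$\gamma_{i-j}\le4b\,\gamma_j,\qquad\gamma_i\le10b^2\gamma_j. \tag{4}$$

The first inequality is trivial if $j=i-j$. Otherwise it follows from the two factors of $B_i$ with indices $j$ and $i-j$. The last factor in (2) gives $\gamma_i\le2b(\gamma_j+\gamma_{i-j})$, and hence the second inequality.

If the scales are nonincreasing and $i'<i$, then $\gamma_{i'}\ge\gamma_{i-1}\ge\gamma_1/(4b)$. This proves (i).

For (ii), let $i_1<i_2<\cdots$ be the stages of the family. By the second inequality in (4) their scales decrease. Put $j=i_{l+1}-i_l$. The first inequality gives

$$\gamma_j\le4b\,\gamma_{i_l}<\gamma_{i_{l-1}}/(10b^2).$$

The second inequality, for the stage $i_{l-1}$, now excludes $j<i_{l-1}$. Thus $i_{l+1}\ge i_l+i_{l-1}$, and the indices grow at least like the Fibonacci numbers. □

The logarithmic order is attained (Example 1). The experiments of Haario et al. (2006) use two stages and do not conflict with these bounds.

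## 3 Localized delayed rejection

The reverse path of a DR scheme may be chosen in other ways (Green and Mira, 2001; Andrieu et al., 2020). We keep the rejected points in their order, and let the candidates depend on the current point only through noisy observations of it. These are Neal's crumbs. They may also be viewed as a discrete form of stochastic localization (Eldan, 2013; Chen and Eldan, 2022).

Let $\Omega\subset\mathbb R^n$ be measurable, let $c\in\mathbb R^n$, and let $\mu$ be a probability measure with density proportional to $e^{-c\cdot\xi}1_\Omega(\xi)$.

**Definition 1.** Given the current point $\xi\in\Omega$ and a covariance $\Sigma_1$, draw $z_1\sim N(\xi,\Sigma_1)$ and put $\theta_1=z_1-\Sigma_1c$. Stage $k=1,2,\dots$ consists of two steps.

- Draw $y_k\sim N(\theta_k,\Sigma_k)$. If $y_k\in\Omega$, move to $y_k$ and end the iteration.
- Otherwise choose a matrix $H_k$ as a measurable function of $z_1,y_1,\dots,z_k,y_k$. Draw $z_{k+1}\sim N(H_k\xi,I)$ and set

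$$\Sigma_{k+1}^{-1}=\Sigma_k^{-1}+H_k^TH_k,\qquad\theta_{k+1}=\theta_k+\Sigma_{k+1}H_k^T(z_{k+1}-H_k\theta_k). \tag{5}$$

The number of stages may be finite or infinite. Let $\tau$ be the accepting stage. If there is none, $\tau=\infty$ and the chain stays at $\xi$. We denote this kernel by $G$.

Let $\mathcal F_k$ be generated by $z_1,y_1,\dots,y_{k-1},z_k$, and let $\nu_k$ be $N(\theta_k,\Sigma_k)$ conditioned on $\Omega$.

**Lemma 3.** *Let $\xi\sim\mu$. Given $\mathcal F_k$ and the event $y_k\in\Omega$, the points $\xi$ and $y_k$ are independent with law $\nu_k$. The kernel $G$ is $\mu$-reversible and positive semidefinite.*

**Proof:** The joint density of $\xi,z_1,y_1,\dots,z_k$ depends on $\xi$ only through $e^{-c\cdot\xi}1_\Omega(\xi)$ and the Gaussian densities of the $z_j$. Completing the square gives (5), and shows that $\xi$ has the conditional law $\nu_k$. Given $\mathcal F_k$, the point $y_k$ is independent of $\xi$. This proves the first claim. Since $\{\tau\ge k\}\in\mathcal F_k$,

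$$\langle f,Gf'\rangle_\mu=\sum_kE[\nu_k(f)\nu_k(f');\tau=k]+E[f(\xi)f'(\xi);\tau=\infty].$$

This form is symmetric and nonnegative. □

The first claim remains true if we go on generating $z_k$ and $y_k$ after an acceptance.

For a $\pi$-reversible kernel $P$ we write $\mathcal E_P(f)=\frac12E(f(X_1)-f(X_0))^2$, with $X_0\sim\pi$. The spectral gap is the infimum of $\mathcal E_P(f)/\mathrm{Var}_\pi f$.

## 4 Adapting within an iteration

### 4.1 The ladder rule

Let $\gamma_1>\gamma_2>\cdots$ be a finite or infinite sequence of positive scales. At the point $x$, draw $U$ uniformly from $(0,1)$. Apply Definition 1 with

$$\Omega=\{y:\pi(y)\ge U\pi(x)\},\quad c=0,\quad\Sigma_k=\gamma_kC/2,\quad H_k=(\Sigma_{k+1}^{-1}-\Sigma_k^{-1})^{1/2}.$$

Given the level $U\pi(x)$, a stationary $x$ is uniform on $\Omega$. So the resulting kernel $P^{\rm lad}$ is $\pi$-reversible. If all stages are generated, then $\theta_k\sim N(x,\Sigma_k)$ and $y_k\sim N(x,\gamma_kC)$ given $x$. The candidates have the same marginal laws as in DRAM, and each costs one evaluation of $\pi$.

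We compare $P^{\rm lad}$ with locally tuned RWM. Let $b_k\ge0$ be measurable functions with $\sum_kb_k=1$. The kernel $R_b$ selects $k$ with probability $b_k(x)$, proposes $y\sim N(x,\gamma_kC)$, and accepts with probability

$$\Big(1\wedge\frac{\pi(y)}{\pi(x)}\Big)\Big(1\wedge\frac{b_k(y)}{b_k(x)}\Big).$$

Constant functions $b_k$ give RWM at each single scale, and all mixtures of these.

**Theorem 4.** *For every target density, every choice of the $b_k$ and every $f\in L^2(\pi)$,*

$$\mathcal E_{P^{\rm lad}}(f)\ge\mathcal E_{R_b}(f).$$

*Hence $P^{\rm lad}$ has no smaller spectral gap and no larger asymptotic variance than $R_b$. Moreover, from any $x$, the probability that the first $k$ candidates are all rejected is at most the rejection probability at $x$ of RWM with covariance $\gamma_kC$.*

**Proof:** Let $x\sim\pi$, generate all stages, and include the level $U\pi(x)$ in every $\mathcal F_k$. Put $\bar f_k=\nu_k(f)$. By Lemma 3,

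$$\mathcal E_{P^{\rm lad}}(f)=E[(f(x)-\bar f_\tau)^2;\tau<\infty]. \tag{6}$$

Fix $k$ and a measurable set $A$, and consider the event $\{y_k\in\Omega\cap A,\ x\in A\}$. Given $\mathcal F_k$ and this event, $x$ and $y_k$ are independent and identically distributed. On this event $\tau\le k$, so $\bar f_\tau$ equals the $\mathcal F_k$-measurable variable $\bar f_{\tau\wedge k}$. Since a variance is at most the mean square deviation from any constant,

$$\tfrac12E[(f(x)-f(y_k))^2;\ y_k\in\Omega\cap A,\ x\in A]\le E[(f(x)-\bar f_\tau)^2;\ \tau<\infty,\ x\in A].$$

The left side equals

$$\tfrac12\iint_{A\times A}(\pi(x)\wedge\pi(y))\,q_k(x,y)\,(f(x)-f(y))^2\,dx\,dy.$$

Take $A=\{b_k>s\}$, integrate over $s>0$ and sum over $k$. The left side becomes $\mathcal E_{R_b}(f)$. The right side becomes (6), because $\sum_kb_k(x)=1$.

For reversible kernels, this ordering of Dirichlet forms implies the ordering of asymptotic variances (Tierney, 1998; Mira, 2002). Finally, $\{\tau>k\}\subset\{y_k\notin\Omega\}$, which gives the last claim. □

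### 4.2 The gradient rule

A ladder changes only the size of the proposal. To change its shape, write $\pi\propto e^{-V}$ and work on the epigraph, as in Kook and Vempala (2025):

$$\Omega=\{(x,t):V(x)\le t\},\qquad n=d+1,\qquad c=(0,\dots,0,1).$$

Under $\mu$, the point $x$ has law $\pi$, and $t-V(x)$ is an independent standard exponential variable.

For $y=(y',t')\notin\Omega$, let $g(y)=(\nabla V(y'),-1)$. If $V$ is convex, any subgradient will do. If $y'$ lies outside the interior of the support, let $g(y)=(a,0)$, where $a$ is the outer normal of a hyperplane separating $y'$ from the support. We assume that these choices are measurable. For convex $V$,

$$g(y)\cdot(\xi-y)\le0\qquad\text{for all }\xi\in\Omega. \tag{7}$$

**Definition 2.** From the point $x$, one iteration of the kernel $P$ is as follows.

- Draw $t=V(x)+\mathrm{Exp}(1)$ and put $\xi=(x,t)$.
- Draw an integer $J\ge1$ with probabilities proportional to $j^{-3}$, and put $\Sigma_1=\mathrm{diag}(2^JC,1)$.
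- Apply Definition 1, with no limit on the number of stages, and with
$$g_k=g(y_k),\qquad v_k=g_k^T\Sigma_kg_k,\qquad H_k=g_k^T/\sqrt{v_k}.$$
- Discard the last coordinate of the result.

The covariance update is of rank one,

$$\Sigma_{k+1}=\Sigma_k-\frac{\Sigma_kg_kg_k^T\Sigma_k}{2v_k},$$

and it halves the determinant. This update deals with directions in which $C$ is too wide. The factor $2^J$ deals with those in which it is too narrow.

Let $P_j$ be the kernel given $J=j$. By Lemma 3, each $P_j$, and hence $P$, is $\pi$-reversible and positive semidefinite. This needs no convexity, and holds for any measurable nonzero $g$.

## 5 Mixing of the gradient rule

From now on $V$ is convex and lower semicontinuous, so $\Omega$ is closed and convex. We write $|u|_A^2=u^TAu$, and $K$ denotes a universal constant that may change from line to line. Put

$$\omega=\min\{d,\log 2h\},$$

where $h\le\infty$ is the number of different directions that $g$ takes. Thus $1\le\omega\le d$.

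The proof rests on the following observation. Each rejection reveals a little about the current point, but only along the normal of a hyperplane that does not cut $\Omega$. So it reveals very little about the position of that point along a long chord. A determinant argument, as in the ellipsoid method, limits the number of rejections.

In Lemmas 5, 6 and 8 the value $J=j$ is fixed. We say that $\xi$ has *radius* $r\in(0,1]$ if $\xi+u\in\Omega$ whenever $|u|_{\Sigma_1^{-1}}\le r$. Let $N=\tau-1$ be the number of rejections, and put

$$W=\sum_{k\le N}\frac{(g_k\cdot(y_k-\xi))^2}{v_k}.$$

**Lemma 5.** *If $\xi$ has radius $r$, then*

$$E_\xi N\le Kd\log(2d/r),\qquad E_\xi W\le Kd\,\omega\log(2d/r).$$

**Proof:** Stop the procedure after a fixed number of stages. Our bounds will not depend on this number, so monotone convergence removes the restriction. Write $W=\sum_{k\le N}(\zeta_k+e_k)^2$, where

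$$\zeta_k=g_k\cdot(y_k-\theta_k)/\sqrt{v_k},\qquad e_k=g_k\cdot(\theta_k-\xi)/\sqrt{v_k}.$$

Given the past, $Z_k=\Sigma_k^{-1/2}(y_k-\theta_k)$ is standard Gaussian. The variable $\zeta_k$ is its inner product with one of $h$ unit vectors that are determined before $Z_k$ is drawn. We have $E|Z_k|^2=n\le2d$, and the maximum of $h$ squared standard Gaussians has mean at most $4\log2h$. Hence

$$E\sum_{k\le N}\zeta_k^2\le4\omega(EN+1).$$

Next let $Q_k=|\theta_k-\xi|^2_{\Sigma_k^{-1}}$. Then $EQ_1=n+c^T\Sigma_1c=n+1$. After a rejection, put $\eta_k=z_{k+1}-H_k\xi$, a standard Gaussian variable independent of the past. In coordinates where $\Sigma_k=I$ and $H_k$ is the first coordinate, (5) replaces the first coordinate $e_k$ of $\theta_k-\xi$ by $(e_k+\eta_k)/2$ and doubles its precision. Therefore

$$Q_{k+1}-Q_k=\tfrac12(e_k+\eta_k)^2-e_k^2,$$

which has conditional mean $(1-e_k^2)/2$. Summing and using $Q_{N+1}\ge0$, we get

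$$E\sum_{k\le N}e_k^2\le EN+2(n+1).$$

The two estimates yield

$$EW\le10\,\omega\,(EN+n). \tag{8}$$

Applying (7) to the ellipsoid around $\xi$ gives $r|g_k|_{\Sigma_1}\le g_k\cdot(y_k-\xi)$. So by (5),

$$\mathrm{tr}(\Sigma_1\Sigma_{N+1}^{-1})=n+\sum_{k\le N}|g_k|^2_{\Sigma_1}/v_k\le n+W/r^2.$$

The determinant of this matrix is $2^N$. The arithmetic-geometric mean inequality gives $2^{N/n}\le1+W/(nr^2)$. Put $s=EN/n$. By Jensen's inequality and (8),

$$s\le\log_2\big(11n(1+s)/r^2\big)\le\log_2(11n/r^2)+1+s/2.$$

This bounds $EN$, and (8) then bounds $EW$. □

In particular the iteration ends almost surely from every interior point. For such a point define

$$\|u\|_\xi=\inf\{\lambda>0:\xi+u/\lambda\in\Omega\text{ and }\xi-u/\lambda\in\Omega\}.$$

**Lemma 6.** *For interior points $\xi$ and $\xi'=\xi+u$,*

$$\|G(\xi,\cdot)-G(\xi',\cdot)\|_{\rm TV}^2\le\tfrac14\big(|u|^2_{\Sigma_1^{-1}}+\|u\|_\xi^2\,E_\xi W\big).$$

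**Proof:** The new state is a function of the record $z_1,y_1,\dots,z_\tau,y_\tau$. Given the earlier part of the record, the law of $y_k$ does not depend on the starting point. The law of $z_1$ is shifted by $u$, and that of $z_{k+1}$ by $H_ku$. By the chain rule, the Kullback-Leibler divergence between the laws of the two records, up to any fixed stage, is at most

$$\tfrac12|u|^2_{\Sigma_1^{-1}}+\tfrac12E_\xi\sum_{k\le N}(g_k\cdot u)^2/v_k.$$

Applying (7) to the points $\xi\pm u/\lambda$ gives $|g_k\cdot u|\le\|u\|_\xi\;g_k\cdot(y_k-\xi)$. So the sum is at most $\|u\|_\xi^2W$. Apply Pinsker's inequality and let the number of stages grow. □

The next lemma is a version of the mixed isoperimetric inequality of Jiang and Chen (2024), which extends the cross-ratio inequality of Lovász (1999). We prove the form that we need.

**Lemma 7.** *Let $\nu$ be a Gaussian measure with covariance $\Gamma$, conditioned on a convex set $\Omega'\subset\Omega$ with nonempty interior. Let $B_1,B_2,B_3$ be a measurable partition of $\Omega'$, and let $0<\Delta\le1$. Assume that*

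$$\max\{\|\xi'-\xi\|_\xi,\ |\xi'-\xi|_{\Gamma^{-1}}\}\ge\Delta\qquad\text{for all }\xi\in B_1,\ \xi'\in B_2.$$

*Then $\nu(B_3)\ge\frac{\Delta}{12}\min\{\nu(B_1),\nu(B_2)\}$.*

**Proof:** We may assume $\Gamma=I$. By inner regularity we may take $B_1,B_2$ to be compact subsets of the interior of $\Omega'$. The maximum above is continuous there. So we may enlarge them to open sets whose closures are compact, lie in that interior, and are separated by $\Delta/2$ in the same sense. Let $B_3$ be the rest of the closure of $\Omega'$.

We use the localization lemma of Lovász and Simonovits (1993). It states that if two lower semicontinuous integrable functions on $\mathbb R^n$ have positive integrals, then both have positive integrals along some segment, with a common weight $\ell^{n-1}$, where $\ell\ge0$ is affine.

Suppose that the claim fails. Apply the localization lemma to the Gaussian density multiplied by $\frac\Delta{12}1_{B_i}-1_{B_3}$, $i=1,2$. We obtain a probability measure $\rho$ on a segment $[a,b]\subset\Omega$, parametrized by length, such that

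$$\rho(B_3)<\tfrac\Delta{12}\min\{\rho(B_1),\rho(B_2)\}. \tag{9}$$

Its density $\varphi$ is a Gaussian density of unit variance times a log-concave function.

Let $F$ be the distribution function of $\rho$, and put $\Lambda=\log(F/(1-F))$. Since $F$ is log-concave,

$$(b-s)\,\varphi(s)/F(s)\ge\log(1/F(s))\ge1-F(s).$$

The same argument applies to $1-F$. The Gaussian isoperimetric comparison (Bakry and Ledoux, 1996) gives $\varphi\ge\sqrt{2/\pi}\,\min\{F,1-F\}$. Therefore

$$\Lambda'(s)\ge\max\Big\{\frac12,\ \frac1{\min\{s-a,\,b-s\}}\Big\}.$$

Let $p<q$, with one point in the closure of $B_1$ and the other in that of $B_2$. Either $q-p\ge\Delta/2$, or $q-p$ is at least $\Delta/2$ times the distance from one of these points to $\{a,b\}$. In the second case $\Lambda(q)-\Lambda(p)\ge\log(1+\Delta/2)$. In both cases $\Lambda(q)-\Lambda(p)\ge\Delta/4$, and so

$$\rho((p,q))=F(p)(1-F(q))\big(e^{\Lambda(q)-\Lambda(p)}-1\big)\ge\tfrac\Delta4F(p)(1-F(q)).$$

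Sum this over the components $(p,q)$ of the complement of the two closures that have one endpoint in each closure. Every point of $B_1$ is separated from every point of $B_2$ by such a component. Hence $\rho(B_3)\ge\frac\Delta4\rho(B_1)\rho(B_2)$. By (9), the larger of $\rho(B_1)$ and $\rho(B_2)$ exceeds $1/3$. This contradicts (9). □

We shall use three known facts on log-concave measures.

- **(F1)** The Poincaré constant is at most $K$ times the trace of the covariance (Kannan et al., 1995; Bobkov, 1999).
- **(F2)** $\mathrm{Var}_\pi V\le d$ (Fradelizi et al., 2016).
- **(F3)** A log-concave density on the line with variance one is bounded by one, and has mass at least $1/e$ on each side of its mean (Lovász and Vempala, 2007).

Let $S_\mu$ be the covariance of $\mu$. By (F2), $\mathrm{Var}_\mu t\le d+1$. Also $\mathrm{Var}_\mu(a\cdot x+bt)=\mathrm{Var}_\pi(a\cdot x+bV)+b^2$, so (F2) gives

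$$\mathrm{Var}_\pi(a\cdot x)+b^2\le(2d+1)\,\mathrm{Var}_\mu(a\cdot x+bt).$$

Together with (1), these bounds imply

$$\mathrm{tr}(\Sigma_1^{-1}S_\mu)\le2^{-j}\kappa d+d+1,\qquad\Sigma_1\preceq(2d+1)\,2^j\kappa\,S_\mu. \tag{10}$$

**Lemma 8.** *Assume (1) and $2^j\ge\kappa$. Let $\Omega'\subset\Omega$ be convex, with $\mu(\Omega')\ge1/3$, and assume that all its points have radius $r$. Let $\pi'$ be the $x$-marginal of $\mu'=\mu(\cdot\,|\,\Omega')$, and assume that $\pi(A)\le\pi'(A)+\beta$ for all $A$. Then for bounded $f$,*

$$\mathrm{Var}_\pi f\le Kd\,\omega\log(2d/r)\,\mathcal E_{P_j}(f)+2\beta\,(\sup f-\inf f)^2.$$

**Proof:** Let $D=Kd\,\omega\log(2d/r)$. We choose $K$ so large that $D\ge1$, that $E_\xi W\le D$ on $\Omega'$, and that $\mu'$ has Poincaré constant at most one in the coordinates where $\Gamma=D\Sigma_1$ is the identity. This is possible by Lemma 5, (F1) and (10), since $\mu'\le3\mu$. We work in these coordinates.

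We first reduce to truncated Gaussians, by an argument familiar from stochastic localization (see Klartag, 2023). Let $\xi\sim\mu'$, and let $Z$ be $\xi$ plus independent standard Gaussian noise. The conditional law $\nu_z$ of $\xi$ given $Z=z$ is a Gaussian with identity covariance, conditioned on $\Omega'$. Its covariance is at most $I$ (Brascamp and Lieb, 1976). For bounded $\phi$, it follows that

$$|\nabla_z\nu_z(\phi)|^2=|\mathrm{Cov}_{\nu_z}(\phi,\xi)|^2\le\mathrm{Var}_{\nu_z}\phi.$$

The law of $Z$ has Poincaré constant at most two. Hence

$$\mathrm{Var}_{\mu'}\phi=E\,\mathrm{Var}_{\nu_Z}\phi+\mathrm{Var}\,\nu_Z(\phi)\le3E\,\mathrm{Var}_{\nu_Z}\phi. \tag{11}$$

Fix $A\subset\mathbb R^d$ with $\pi(A)\le1/2$, and let $\tilde A$ be the set of points of $\Omega$ whose $x$-component is in $A$. Let $p(\xi)$ be the probability that $G$ takes $\xi$ from $\tilde A$ to its complement, or conversely. Then

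$$\int p\,d\mu=2Q(A),\qquad Q(A)=\int_A\pi(dx)P_j(x,A^c).$$

Let $B_1$ and $B_2$ consist of the points of $\Omega'$ with $p<1/4$ that lie inside and outside $\tilde A$, respectively. Let $B_3$ be the rest of $\Omega'$.

For $\xi\in B_1$ and $\xi'\in B_2$, the transition probabilities are at total variation distance at least $1/2$. By Lemma 6, the hypothesis of Lemma 7 holds with $\Delta=(2D)^{-1/2}$. Therefore, for every $z$,

$$\mathrm{Var}_{\nu_z}1_{\tilde A}\le\min\{\nu_z(B_1),\nu_z(B_2)\}+\nu_z(B_3)\le\frac{13}\Delta\nu_z(B_3).$$

Moreover $E\nu_Z(B_3)=\mu'(B_3)\le4\int p\,d\mu'\le24Q(A)$. Using (11), we obtain

$$\pi(A)\le2\pi'(A)\pi'(A^c)+\beta\le\Phi\,Q(A)+\beta,\qquad\Phi=K\sqrt D. \tag{12}$$

The rest is Cheeger's argument. Subtract a median from $f$. Apply (12) to the level sets of $f_+^2$ and $f_-^2$, and integrate over the levels. With $(X_0,X_1)$ a stationary step of $P_j$, this gives

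$$\begin{aligned}\pi(f^2)&\le\tfrac\Phi2E\big[|f(X_1)-f(X_0)|\,(|f(X_1)|+|f(X_0)|)\big]+\beta(\sup f-\inf f)^2\\&\le\Phi\sqrt{2\mathcal E_{P_j}(f)\,\pi(f^2)}+\beta(\sup f-\inf f)^2.\end{aligned}$$

Hence $\pi(f^2)\le2\Phi^2\mathcal E_{P_j}(f)+2\beta(\sup f-\inf f)^2$. □

We can now prove the main result.

**Theorem 9.** *Let $\pi\propto e^{-V}$ be any log-concave density on $\mathbb R^d$. Let $C$ satisfy (1), and let $(X_k)$ be the chain with the kernel $P$ of Definition 2. There is a universal constant $K$ such that the following hold.*

(i) *If the density of $X_0$ is at most $M\pi$, the expected number of stages in each iteration is at most $Kd\log(2d\kappa M)$.*

(ii) *Under the same assumption, for $0<\varepsilon<1/2$, the $\chi^2$-divergence of the law of $X_k$ from $\pi$ is at most $\varepsilon$ whenever*

$$k\ge Kd\,\omega\,\log^2(2\kappa)\,\log(2d\kappa M/\varepsilon)\,\log(2M/\varepsilon).$$

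(iii) *If $V$ is finite and $|V(x)-V(x')|\le L|x-x'|_{S_\pi^{-1}}$ for all $x,x'$, the spectral gap of $P$ is at least*

$$\big[Kd\,\omega\,\log^2(2\kappa)\,\log(2d\kappa(1+L))\big]^{-1}.$$

*Here $\omega\le d$ always, and $\omega\le\log2h$ if $g$ takes at most $h$ directions.*

**Proof:** Let $\bar\xi$ be the mean of $\mu$, and put $\Omega_\delta=\bar\xi+(1-\delta)(\Omega-\bar\xi)$ for $0<\delta<1$. A change of variables and Jensen's inequality give

$$\mu(\Omega_\delta)=(1-\delta)^nE_\mu e^{\delta c\cdot(\xi-\bar\xi)}\ge1-n\delta. \tag{13}$$

Applying (F3) to the one-dimensional marginals shows that $\bar\xi+u\in\Omega$ whenever $|u|_{S_\mu^{-1}}\le1/e$. By convexity and (10), when $J=j$ every point of $\Omega_\delta$ has radius

$$r=\frac{\delta}{e\sqrt{(2d+1)2^j\kappa}}. \tag{14}$$

For (i), note that at every iteration the law of $\xi$ is at most $M\mu$. Let $\delta(\xi)$ be the supremum of the $\delta$ with $\xi\in\Omega_\delta$. By (13), $\delta(\xi)<s$ has probability at most $Mns$. Hence

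$$E\log(1/\delta(\xi))\le1+\log(Mn).$$

Since $EJ$ is finite, Lemma 5 and (14) give (i).

Let $j_0=\lceil\log_2(2\kappa)\rceil$. The event $j_0\le J\le2j_0$ has probability at least $1/(Kj_0^2)$. Also, $\mathcal E_P$ is the average of the nonnegative forms $\mathcal E_{P_j}$.

For (ii), take $\delta=\varepsilon/(4nM^2)$. For $j_0\le j\le2j_0$, apply Lemma 8 with $\Omega'=\Omega_\delta$, $\beta=n\delta$ and the radius (14). Averaging over these $j$, we obtain for $0\le f\le M$

$$\mathrm{Var}_\pi f\le T\,\mathcal E_P(f)+\varepsilon/2,\qquad T=Kd\,\omega\log^2(2\kappa)\log(2d\kappa M/\varepsilon).$$

Let $f_k$ be the density of $X_k$ with respect to $\pi$. Then $f_{k+1}=Pf_k$ and $0\le f_k\le M$. Since $P$ is positive semidefinite, $\mathrm{Var}_\pi f_{k+1}\le\mathrm{Var}_\pi f_k-\mathcal E_P(f_k)$. By induction,

$$\mathrm{Var}_\pi f_k\le Me^{-k/T}+\varepsilon/2,$$

which proves (ii).

For (iii), take $\Omega'=\{(x,t):t\ge V(x)+1\}$. This set is convex and has measure $1/e$. Since $t-V(x)$ is independent of $x$, we have $\pi'=\pi$, so $\beta=0$. By (1) and the Lipschitz condition, all points of $\Omega'$ have radius $(1+L\sqrt{2^j\kappa})^{-1}$. Apply Lemma 8 and average over $j_0\le j\le2j_0$ as before. Bounded functions are dense in $L^2(\pi)$, so (iii) follows. □

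*Remark.* The algorithm uses none of $\kappa$, $L$, $M$ or $\varepsilon$. The constant $L$ is unchanged by affine transformations of the target, so in (iii) all dependence on conditioning is in $\kappa$. Since $M$ enters only through its logarithm, a start with $M$ exponentially large in $d$ still gives polynomial bounds. The stages of an iteration are sequential, and each needs one evaluation of $V$ and $g$. For general log-concave targets, the bound on the total number of evaluations from a warm start is thus $d^3$, up to logarithmic factors.

## 6 Examples

### 6.1 Example 1

We first take a proposal of the right shape but too wide. Let $C=I$ and $\pi=N(0,sI)$ with $s<1$, and use infinitely many stages with $\gamma_i=\gamma^{i-1}$, $\gamma<1$.

For DRAM, the inner integral in (3) equals $e^{-|u|^2/(8s)}$. Hence $p_i\le B_i(4s/\gamma_i)^{d/2}$. Since $\sum_{j<i}|i-2j|\ge(i^2-2i)/2$, we also have

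$$B_i\le\big(2^{i-1}\gamma^{(i^2-2i)/4}\big)^{d/2}.$$

So $\sum_ip_i=O(s^{d/2})$ as $s\to0$, for fixed $d$ and $\gamma$, and the spectral gap obeys the same bound. Infinitely many stages leave the order of the single-stage acceptance rate unchanged.

Now use the ladder rule with the same scales. One of them lies in $[\gamma s/d,s/d]$. RWM at that scale has spectral gap at least a constant, depending on $\gamma$, times $1/d$ (Andrieu et al., 2024). By Theorem 4 the same is true of $P^{\rm lad}$, uniformly in $s$. In equilibrium, RWM at scale $\gamma_k$ rejects with probability at most $\sqrt{d\gamma_k/s}$. So for fixed $\gamma$ the expected number of stages is $O(\log(2d/s))$.

To see that the logarithmic order in Corollary 2 is attained, let $\gamma_i=\gamma^{v(i)}$, where $2^{v(i)}$ is the largest power of two dividing $i$. For $i=2^k$ and $j<i$ we have $\gamma_j=\gamma_{i-j}$. Let $\pi$ be uniform on the ball of radius $\gamma^{k/2}$, and let $\gamma\to0$.

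With probability tending to one, the first $i-1$ candidates miss the ball. If $y_i$ lies in the ball, all earlier acceptance probabilities then vanish on both paths, and

$$N_i/D_i=\prod_{j<i}q_j(y_i,y_j)/q_j(x,y_j)\to1$$

in probability. So $p_i$ tends to a positive constant that depends only on $d$. Thus $m$ stages can make $1+\lfloor\log_2m\rfloor$ widely separated scales usable.

### 6.2 Example 2

Let $\pi$ be uniform on an unknown affine image of $[0,1]^d$. Suppose that AM has learned the covariance exactly. In the coordinates of the cube, its proposal is then $N(x,\sigma^2I)$ for some $\sigma$. Put $\bar\sigma=\sigma\wedge1$, and let $Z$ be standard Gaussian. For the first coordinate function,

$$2\mathcal E(x_1)\le\bar\sigma^2\big(E(1-\sigma|Z|)_+\big)^{d-1}\le\bar\sigma^2e^{-0.3\,\bar\sigma(d-1)}\le K/d^2.$$

The perfectly adapted sampler therefore has relaxation time at least of order $d^2$, whatever its scale.

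Now apply the gradient rule, with $g$ returning a violated facet, so that $h\le2d+1$. By Theorem 9 it mixes from a warm start in $d\cdot\mathrm{polylog}(d\kappa)$ iterations, which take $d^2\cdot\mathrm{polylog}(d\kappa)$ evaluations in all. Up to logarithms, this matches the perfectly adapted sampler without any knowledge of the shape. The same upper bound holds for the uniform measure on any polytope with polynomially many facets.

### 6.3 Example 3

For logistic regression with a Laplace prior,

$$V(x)=\sum_i\log(1+e^{-a_i\cdot x})+\lambda\sum_l|x_l|.$$

This function is convex and Lipschitz, but neither smooth nor strongly convex. Part (iii) of Theorem 9 applies to every design and every $C$. For all $f\in L^2(\pi)$, the asymptotic variance of the ergodic average is at most

$$Kd^2\log^3\big(2d\kappa(1+L)\big)\,\mathrm{Var}_\pi f.$$

Badly scaled or nearly collinear covariates affect this bound only inside the logarithm.

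## 7 Conclusions

The protection given by delayed rejection depends on how the rejected points are used. With candidates centered at the current point and the path reversed, as in DRAM, the number of usable scales grows only logarithmically with the number of stages. With recentered candidates, every scale of a decreasing ladder is effective for every target. With a rank-one update along the gradient at each rejected point, and a log-concave target, the whole covariance is repaired within the iteration, at a cost polylogarithmic in the error. The chain remains Markovian and reversible throughout.

Several questions remain. We do not know whether the factor $\omega$ in Theorem 9 can be made logarithmic for all log-concave targets. Finite differences may replace the gradient without affecting reversibility, but we have not analyzed their effect on mixing. We have also kept $C$ fixed. Updating it by AM may save most of the stages, and it would be useful to know how many.

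## References

Andrieu C., Lee A., and Livingstone S. 2020. A general perspective on the Metropolis-Hastings kernel. arXiv:2012.14881.

Andrieu C., Lee A., Power S., and Wang A.Q. 2024. Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. Annals of Applied Probability 34: 4022–4071.

Bakry D. and Ledoux M. 1996. Lévy-Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. Inventiones Mathematicae 123: 259–281.

Bédard M., Douc R., and Moulines E. 2014. Scaling analysis of delayed rejection MCMC methods. Methodology and Computing in Applied Probability 16: 811–838.

Bobkov S.G. 1999. Isoperimetric and analytic inequalities for log-concave probability measures. Annals of Probability 27: 1903–1921.

Brascamp H.J. and Lieb E.H. 1976. On extensions of the Brunn-Minkowski and Prékopa-Leindler theorems. Journal of Functional Analysis 22: 366–389.

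Chen Y. and Eldan R. 2022. Localization schemes: a framework for proving mixing bounds for Markov chains. Proceedings of FOCS 2022.

Chen Y. and Kook Y. 2026. On two proofs of $d^2$ mixing of weighted Dikin walks. arXiv:2608.28566.

Eldan R. 2013. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. Geometric and Functional Analysis 23: 532–569.

Fradelizi M., Madiman M., and Wang L. 2016. Optimal concentration of information content for log-concave densities. In: High Dimensional Probability VII. Birkhäuser, pp. 45–60.

Gatmiry K., Kelner J., and Vempala S. 2024. Sampling polytopes with Riemannian HMC: faster mixing via the Lewis weights barrier. Proceedings of COLT 2024.

Green P.J. and Mira A. 2001. Delayed rejection in reversible jump Metropolis-Hastings. Biometrika 88: 1035–1053.

Gu A., Shi B., Tian K., and Yang H. 2026. Polytope sampling at the speed of isoperimetry. arXiv:2610.23775.

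Haario H., Laine M., Mira A., and Saksman E. 2006. DRAM: Efficient adaptive MCMC. Statistics and Computing 16: 339–354.

Haario H., Saksman E., and Tamminen J. 2001. An adaptive Metropolis algorithm. Bernoulli 7: 223–242.

Jiang M. and Chen Y. 2024. Regularized Dikin walks for sampling truncated logconcave measures, mixed isoperimetry and beyond worst-case analysis. arXiv:2412.11303.

Kannan R., Lovász L., and Simonovits M. 1995. Isoperimetric problems for convex bodies and a localization lemma. Discrete and Computational Geometry 13: 541–559.

Klartag B. 2023. Logarithmic bounds for isoperimetry and slices of convex sets. Ars Inveniendi Analytica, Paper 4.

Kook Y. and Vempala S. 2025. Sampling and integration of logconcave functions by algorithmic diffusion. Proceedings of STOC 2025.

Liu Y.P., Peng R., Stepin A., and Tang C. 2026. Near-optimal oracle bounds for isotropic rounding. arXiv:2610.06706.

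Livingstone S. and Zanella G. 2022. The Barker proposal: combining robustness and efficiency in gradient-based MCMC. Journal of the Royal Statistical Society B 84: 496–523.

Lovász L. 1999. Hit-and-run mixes fast. Mathematical Programming 86: 443–461.

Lovász L. and Simonovits M. 1993. Random walks in a convex body and an improved volume algorithm. Random Structures and Algorithms 4: 359–412.

Lovász L. and Vempala S. 2007. The geometry of logconcave functions and sampling algorithms. Random Structures and Algorithms 30: 307–358.

Mira A. 2001. On Metropolis-Hastings algorithms with delayed rejection. Metron 59: 231–241.

Mira A. 2002. Ordering and improving the performance of Monte Carlo Markov chains. Statistical Science 16: 340–350.

Neal R.M. 2003. Slice sampling. Annals of Statistics 31: 705–767.

Thompson M. and Neal R.M. 2010. Covariance-adaptive slice sampling. arXiv:1003.3201.

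Tierney L. 1998. A note on Metropolis-Hastings kernels for general state spaces. Annals of Applied Probability 8: 1–9.

Tierney L. and Mira A. 1999. Some adaptive Monte Carlo methods for Bayesian inference. Statistics in Medicine 18: 2507–2515.

Trias M., Vecchio A., and Veitch J. 2009. Delayed rejection schemes for efficient Markov-chain Monte-Carlo sampling of multimodal distributions. arXiv:0904.2207.
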